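\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Was}{\mathcal{W}}
\newcommand{\Prk}{\mathcal{P}}
\newcommand{\Lin}{\mathcal{L}_\epsilon}
\newcommand{\Mo}{M^{(1)}_\epsilon}
\newcommand{\Mt}{M^{(2)}_\epsilon}

\title{The exact order of the Brownian approximation error for square-integrable L\'evy processes and truncated shot noise residuals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how closely a L\'evy process in $\R^d$ with zero mean and identity covariance can be coupled with Brownian motion, uniformly on $[0,1]$. The Prokhorov distance and the $p$-Wasserstein distances, $1\le p<\infty$, are shown to be comparable to explicit functionals of the tail of the L\'evy measure. The constants in the upper and lower bounds depend on $d$ alone. For non-degenerate normal variance-mean (NVM) processes, Tapia Costa, Kontoyiannis and Godsill gave a sufficient condition for the standardised residual of a truncated shot noise series to converge to Brownian motion. Our formula gives the exact order of the error at each truncation level $\epsilon$, and with it a necessary and sufficient condition that is strictly weaker than theirs. For fixed $p$, the order is $\epsilon^{\kappa/2}\log(1/\epsilon)$ for the normal tempered stable process of index $\kappa$, and $\epsilon^{1/4}\log(1/\epsilon)$ for generalised hyperbolic processes other than the normal-Gamma. These orders carry over to the normalised residuals of linear stochastic differential equations whose noise matrix has full column rank.
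\end{abstract}

\section{Introduction}

L\'evy processes of infinite activity are a standard source of heavy-tailed noise in finance~\cite{CT} and in state space modelling~\cite{GRK}. A simulation can generate only finitely many of their jumps, and the rest are usually replaced by a Brownian motion with the same mean and covariance. Asmussen and Rosi\'nski~\cite{AR} identified when this is asymptotically valid for truncation by jump size, and Cohen and Rosi\'nski~\cite{CR} treated the multivariate case.

Our starting point is the work of Tapia Costa, Kontoyiannis and Godsill~\cite{TKG} on stochastic differential equations (SDEs) of the form
\[
d\boldsymbol X(t)=\boldsymbol A\boldsymbol X(t)\,dt+\boldsymbol h\,dX(t),
\]
where $X$ is a one-dimensional normal variance-mean (NVM) process: a Brownian motion with drift, run on the clock of a subordinator with L\'evy measure $Q_Z$. They discard the jumps of the subordinator below a level $\epsilon$, which keeps the model conditionally Gaussian. Write $M^{(k)}_\epsilon=\int_{(0,\epsilon]}z^kQ_Z(dz)$. Their main result~\cite[Theorem~1]{TKG} is that the standardised residual $Y_\epsilon$ converges weakly to a Brownian motion $W$, in the uniform topology, if
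\begin{equation}\label{eq:chi}
\chi_\epsilon:=\Mt/(\Mo)^2\to0\qquad\text{as }\epsilon\to0.
\end{equation}
They also give a partial converse, and they use a theorem of Fournier~\cite{Fournier} to obtain a coupling whose uniform error is $O(\chi_\epsilon^{1/6})$ in $L^2$ \cite[Theorem~2 and Lemma~3]{TKG}.

Sharper upper bounds are available. For a standardised real L\'evy process whose L\'evy measure has a small fourth moment $m_4$, Fomichov, Gonz\'alez C\'azares and Ivanovs~\cite{FGI} construct an implementable coupling with $L^2$ error $O((m_4\log(1/m_4))^{1/4})$. For random walks, the construction of Koml\'os, Major and Tusn\'ady~\cite{KMT} was given explicit dependence on the step distribution by Sakhanenko~\cite{Sak84,Sak06,Sak11}, and was extended to $\R^d$ at the optimal rate by Zaitsev~\cite{Z98}. A recent dimension-free bound under a fourth moment assumption appears in~\cite{FSWW}. Dereich~\cite[Theorem~6.1]{Dereich} transferred Zaitsev's inequality to L\'evy processes with jumps bounded by $h$, obtaining an error $O(h\log(1/h))$ for small $h$.

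Lower bounds are less complete. The logarithm in~\cite{KMT} cannot be removed for a fixed non-Gaussian step distribution, by an argument going back to B\'artfai~\cite{Bartfai} and to Erd\H{o}s and R\'enyi~\cite{ER}. Waudby-Smith, Larsson and Ramdas~\cite{WLR} characterise the families of step distributions over which the classical rates hold uniformly. For L\'evy processes at small times, Gonz\'alez C\'azares, Kramer-Bang and Mijatovi\'c~\cite{GKM} derive lower bounds from the marginal laws, and these match their upper bounds in many cases. We know of no earlier estimate that is sharp, with universal constants, for each individual L\'evy process. Truncation problems call for such an estimate, because the shape of the L\'evy measure of $Y_\epsilon$ may change with $\epsilon$.

The aim of this paper is to prove one. Let $Y$ be any L\'evy process in $\R^d$ with zero mean and identity covariance. Let $\Pi$ be its L\'evy measure, $N(x)=\Pi(|y|>x)$, and $J$ the size of its largest jump on $[0,1]$. Theorem~\ref{thm:main} states that, for $1\le p<\infty$, the smallest $L^p$ norm of $\sup_{t\le1}|Y(t)-W(t)|$ over all couplings is comparable to
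\[
\sup_{x:\,N(x)>e^{-p}}\frac{x\,(p+\log N(x))}{\log\big(e+(p+x^{-2})/N(x)\big)}
\;+\;(\E J^p)^{1/p}\;+\int_{|y|>1}|y|^2\,\Pi(dy),
\]
with constants depending only on $d$. It also gives a similar formula for the Prokhorov distance. The lower bound is a non-asymptotic form of the B\'artfai--Erd\H{o}s--R\'enyi argument, based on clusters of jumps. For the upper bound we show that the same expression controls the exponential moment needed in Zaitsev's inequality, once the large jumps are removed. Combining truncation with such an inequality is a familiar method; see~\cite{Sak06,Sak11}. The uniformity in $p$ is in the spirit of Lata{\l}a's moment estimates~\cite{Latala}.

For NVM residuals in any dimension, with a non-singular Brownian covariance, we deduce a necessary and sufficient condition for convergence (Theorem~\ref{thm:iff}). We obtain closed-form rates when $Q_Z$ has a density that is regularly varying at zero with index in $[-2,-1)$ (Theorem~\ref{thm:rv}). Examples, including one showing that~\eqref{eq:chi} is not necessary, are given in Section~\ref{sec:ex}, and SDEs are treated in Section~\ref{sec:sde}.

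\section{Background: L\'evy processes and couplings}

We write $|\cdot|$ for the Euclidean norm and $\|f\|=\sup_{t\in[0,1]}|f(t)|$. The $L^p$ norm of a random variable $\xi$ is $\|\xi\|_p$, and for a process $U$ we put $\|U\|_p=(\E\|U\|^p)^{1/p}$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$ and may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. Since $\Gamma(p+1)^{1/p}\le p$ for $p\ge1$, any $\xi\geq0$ and constants $a,b\ge0$ satisfy
\begin{equation}\label{eq:tailmoment}
\Prob(\xi>a+bu)\le e^{-u}\ \text{ for all }u\ge0
\quad\Longrightarrow\quad \|\xi\|_p\le a+bp .
\end{equation}

\subsection{Standardised L\'evy processes}

A c\`adl\`ag L\'evy process $Y$ in $\R^d$ is \emph{standardised} if $\E Y(1)=0$ and $\operatorname{Cov}Y(1)=I$. Its Gaussian covariance $G$ and L\'evy measure $\Pi$ then satisfy
\[
\log\E e^{iu^TY(1)}=-\tfrac12u^TGu+\int\big(e^{iu^Ty}-1-iu^Ty\big)\Pi(dy),
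\qquad G+\int yy^T\,\Pi(dy)=I.
\]
The tail $N(x)=\Pi(|y|>x)$ is right-continuous, and $N(x)\le d/x^2$. The largest jump $J=\sup_{0<t\le1}|Y(t)-Y(t-)|$ has distribution $\Prob(J>x)=1-e^{-N(x)}$. Throughout, $W$ is a standard Brownian motion in $\R^d$, so that $\|W\|_p\le C\sqrt p$.

\subsection{Distances on path space}

For c\`adl\`ag processes $U,U'$ on $[0,1]$ and $1\le p<\infty$, let
\begin{align*}
\Was_p(U,U')&=\inf\big\{\|U-U'\|_p:\ \text{couplings of $U$ and $U'$}\big\},\\
\Prk(U,U')&=\inf\big\{s>0:\ \Prob(\|U-U'\|>s)\le s\ \text{for some coupling}\big\}.
\end{align*}
These are the Wasserstein distance and, in Strassen's coupling form~\cite{Strassen}, the Prokhorov distance for the uniform norm. Both obey the triangle inequality, by gluing of couplings.

We need two coupling lemmas, which are proved in the Appendix. The first is Zaitsev's inequality in continuous time. For bounded jumps, a version is in~\cite{Dereich}.

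\begin{lemma}\label{lem:kmt}
Let $L$ be a standardised L\'evy process whose L\'evy measure $\Pi_L$ satisfies $\int|y|^3e^{|y|/\tau}\Pi_L(dy)\le\tau$ for some $\tau>0$. Then $L$ and $W$ can be coupled so that
\[
\Prob\big(\|L-W\|>C\tau\,[\log(e+1/\tau)+u]\big)\le e^{-u},\qquad u\ge0 .
\]
\end{lemma}

The second corrects a small error in the covariance. Using the same Brownian path on both sides would lose a factor $\sqrt{\log(1/v)}$ here.

\begin{lemma}\label{lem:gauss}
If $S$ is a symmetric matrix with $(1-v)I\preceq S\preceq I$ and $0\le v\le1/2$, then $\Prk(S^{1/2}W,W)\le Cv$.
\end{lemma}

\section{Truncated NVM processes}\label{sec:nvm}

Let $Z$ be a driftless subordinator whose L\'evy measure satisfies $Q_Z((0,\epsilon])>0$ for all $\epsilon>0$. Let $B$ be an independent standard Brownian motion in $\R^d$, let $\mu\in\R^d$, and let $\Sigma$ be positive definite. The NVM process $X(t)=\mu Z(t)+\Sigma^{1/2}B(Z(t))$ has the shot noise representation~\cite{Rosinski,TKG}
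\[
X(t)=\sum_i\big(\mu Z_i+\sqrt{Z_i}\,\Sigma^{1/2}U_i\big)\mathbf 1(T_i\le t),\qquad 0\le t\le1,
\]
where $Z_i$ and $T_i$ are the sizes and times of the jumps of $Z$, and the $U_i$ are independent $\mathcal N(0,I)$ vectors. The residual $X_\epsilon$ is the part of this sum with $Z_i\le\epsilon$. Its covariance at time one is $\Sigma_\epsilon=\Mo\Sigma+\Mt\mu\mu^T$, and
\[
Y_\epsilon(t)=\Sigma_\epsilon^{-1/2}\big(X_\epsilon(t)-t\Mo\mu\big)
\]
is a standardised L\'evy process. For $d=1$ it is the process studied in~\cite{TKG}. Its L\'evy tail is
\begin{equation}\label{eq:Neps}
N_\epsilon(x)=\int_{(0,\epsilon]}\Prob(|\zeta_z|>x)\,Q_Z(dz),
\qquad \zeta_z=\Sigma_\epsilon^{-1/2}\big(\mu z+\sqrt z\,\Sigma^{1/2}U_1\big).
\end{equation}

Put $\beta=\Sigma^{-1/2}\mu$, and suppose for the rest of this section that $\epsilon|\beta|^2\le1$. Since $\Mt\le\epsilon\Mo$ and $\mu\mu^T\preceq|\beta|^2\Sigma$, we have $\Mo\Sigma\preceq\Sigma_\epsilon\preceq2\Mo\Sigma$. Therefore
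\begin{equation}\label{eq:zeta}
\frac{z}{2\Mo}|U_1+\sqrt z\beta|^2\le|\zeta_z|^2\le\frac{z}{\Mo}|U_1+\sqrt z\beta|^2 .
\end{equation}
For $z\le\epsilon$ the shift $\sqrt z\beta$ has length at most one, so $ce^{-g^2}\le\Prob(|U_1+\sqrt z\beta|>g)\le Ce^{-g^2/8}$ for all $g>0$. Hence
\begin{equation}\label{eq:Nbounds}
c\int_{(0,\epsilon]}e^{-2\Mo x^2/z}\,Q_Z(dz)\le N_\epsilon(x)\le C\int_{(0,\epsilon]}e^{-\Mo x^2/(8z)}\,Q_Z(dz).
\end{equation}

\section{Distance from Brownian motion}

\subsection{Preliminaries}

Fix a standardised L\'evy process $Y$ and $p\in[1,\infty)$. With the convention $\sup\emptyset=0$, define
\begin{equation}\label{eq:Lambda}
D_p(x)=\log\Big(e+\frac{p+x^{-2}}{N(x)}\Big),\qquad
\Lambda_p=\sup_{x>0:\,N(x)>e^{-p}}\frac{x\,(p+\log N(x))}{D_p(x)},
\end{equation}
and
\[
j=\inf\{x>0:N(x)\le x\},\qquad V=\int_{|y|>1}|y|^2\,\Pi(dy),\qquad
\Theta=\int\big(|y|^2\wedge|y|^4\big)\,\Pi(dy).
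\]
Note that $D_p\ge1$ and $V\le\Theta\le d$.

The quantity $\Lambda_p$ measures clusters of jumps that arrive too quickly for a Brownian path to follow. The next lemma makes this precise.

\begin{lemma}\label{lem:cluster}
If $N(x)>e^{-p}$, then under every coupling of $Y$ and $W$,
\[
\Prob\Big(\|Y-W\|\ge\frac{1}{2^{12}d^{3/2}}\cdot\frac{x\,(p+\log N(x))}{D_p(x)}\Big)\ge\frac{e^{-p}}4 .
\]
\end{lemma}

\begin{proof}
Write $n=N(x)$, $\ell=p+\log n>0$, $D=D_p(x)$, $H=e^D$ and $A=256d$. Since $W$ is continuous,
\begin{equation}\label{eq:jump}
\|Y-W\|\ge J/2 .
\end{equation}
Also $\Prob(J>x)\ge1-\exp(-e^{-p})\ge e^{-p}/2$. This proves the lemma when $\ell\le AD$.

Now let $\ell>AD$. We look for $k$ jumps in one of $m$ equal subintervals of $[0,1]$, where
\[
k=\Big\lfloor\frac{\ell}{AD}\Big\rfloor\ge\frac{\ell}{2AD},\qquad m=\Big\lceil\frac{A^2nH^2}{k}\Big\rceil .
\]
As $nH\ge n+p\ge\ell\ge k$, we have $m\le2A^2nH^2/k$. Put $a=x/\sqrt d$. From $nH\ge x^{-2}$ and $H\ge D$ we get
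\begin{equation}\label{eq:mk}
mka^2\ge A^2H/d\ge32,\qquad mk^2a^2\ge kA^2D/d\ge128\,\ell .
\end{equation}
The choice of $A$ and the bound $D\ge1$ also give
\begin{equation}\label{eq:Achoice}
\log(4edA^2H^2)\le\big(\log(4edA^2)+2\big)D\le AD/4 .
\end{equation}

Any $y$ with $|y|>x$ has a coordinate exceeding $a$ in absolute value. So there is a signed coordinate vector $w$ with $\Pi(w^Ty>a)\ge n/(2d)$. By thinning these jumps, we can write $w^TY$, in law, as a sum $Y'+Y''$ of independent centred L\'evy processes, where $Y'$ is a compensated compound Poisson process of rate exactly $n/(2d)$ whose jumps exceed $a$. Since $w^TY(1)$ has variance one, the compensating drift of $Y'$ is at most $1/a$ in size, and $\operatorname{Var}Y''(1)\le1$.

By~\eqref{eq:mk}, the drift over a time $1/m$ is at most $ka/4$, and Chebyshev's inequality gives $\Prob(Y''(1/m)\ge-ka/4)\ge1/2$. The number of jumps of $Y'$ in that time is Poisson with mean $\alpha=n/(2dm)$, where $(4dA^2H^2)^{-1}\le\alpha/k\le1$. Using $k!\le k^k$ and~\eqref{eq:Achoice},
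\[
q:=\Prob\big(w^TY(1/m)\ge ka/2\big)\ge\tfrac12e^{-\alpha}\frac{\alpha^k}{k!}\ge\tfrac12(4edA^2H^2)^{-k}\ge\tfrac12e^{-\ell/4}.
\]
Since $m\ge n/\ell=e^{\ell-p}/\ell$, we have $mq\ge e^{-p}e^{3\ell/4}/(2\ell)\ge e^{-p}$. The $m$ increments of $w^TY$ are independent. So, with probability at least $1-e^{-mq}\ge e^{-p}/2$, one of them is at least $ka/2$.

On the other hand, \eqref{eq:Achoice} gives $\log m\le\log n+AD/4\le2\ell-p$. By~\eqref{eq:mk}, the probability that one of the $m$ increments of $w^TW$ exceeds $ka/4$ is at most
\[
m\exp(-mk^2a^2/32)\le e^{2\ell-p-4\ell}\le e^{-p}/4 .
\]
Thus, under any coupling, some increment of $w^T(Y-W)$ is at least $ka/4$ with probability at least $e^{-p}/4$. On that event $\|Y-W\|\ge ka/8\ge x\ell/(16A\sqrt d\,D)$.
\end{proof}

In the other direction, a bound on $\Lambda_p$ forces the L\'evy tail to decay exponentially over a corresponding range.

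\begin{lemma}\label{lem:tail}
Let $r>0$ satisfy $r\ge\Lambda_p$, and put $\lambda=(p+\log_+(1/r))/(2r)$. Then
\[
\int_{|y|\le r}|y|^3e^{\lambda|y|/2}\,\Pi(dy)\le\frac C\lambda\Big(1+\frac p{\lambda^2}\Big).
\]
\end{lemma}

\begin{proof}
Let $0<x\le r$ with $N(x)>0$. Then
\[
2r\lambda\le p+\log\max(1,x^{-2})\le p+\log N(x)+D_p(x).
\]
After multiplication by $x/D_p(x)$, the right-hand side is at most $\Lambda_p+x\le2r$. This is also true when $N(x)\le e^{-p}$, since then $p+\log N(x)\le0$. Hence $D_p(x)\ge\lambda x$. As $N(x)\le d/x^2$, we have $e^{D_p(x)}\le(ed+1)(p+x^{-2})/N(x)$, and so
\[
N(x)\le4d\,(p+x^{-2})\,e^{-\lambda x},\qquad0<x\le r .
\]
By Fubini's theorem, the integral in the statement is at most
\[
\int_0^r\Big(3x^2+\frac{\lambda x^3}2\Big)e^{\lambda x/2}N(x)\,dx
\le4d\int_0^\infty\Big(3+\frac{\lambda x}2\Big)(1+px^2)e^{-\lambda x/2}dx
\le\frac C\lambda\Big(1+\frac p{\lambda^2}\Big).\qedhere
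\]
\end{proof}

The last lemma detects variance carried by rare large jumps. Characteristic functions are used for Wasserstein lower bounds in a similar way in~\cite{MR,GKM}.

\begin{lemma}\label{lem:cf}
Let $Y^1,\dots,Y^d$ be the coordinates of $Y$. Under every coupling of $Y$ and $W$,
\[
c\,\Theta\le\sum_{k=1}^d\Big(\big|\E e^{iY^k(1)}\big|-e^{-1/2}\Big)\le d\,\E\big[2\wedge\|Y-W\|\big].
\]
\end{lemma}

\begin{proof}
The function $\psi(s)=s^2/2-1+\cos s$ satisfies $\psi(s)\ge c(s^2\wedge s^4)$. Since $Y^k(1)$ has unit variance,
\[
\big|\E e^{iY^k(1)}\big|=\exp\Big(-\frac12+\int\psi(y_k)\,\Pi(dy)\Big)\ge e^{-1/2}\Big(1+\int\psi(y_k)\,\Pi(dy)\Big).
\]
Summing over $k$ and using $\max_k|y_k|\ge|y|/\sqrt d$ gives the first inequality. The second follows from $|e^{is}-e^{it}|\le2\wedge|s-t|$.
\end{proof}

\subsection{The two-sided bound}

We can now state the main result. With $N=N_\epsilon$ from~\eqref{eq:Neps}, it applies to $Y_\epsilon$ for every process in Section~\ref{sec:nvm} and every $\epsilon>0$.

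\begin{theorem}\label{thm:main}
For every standardised L\'evy process $Y$ in $\R^d$ and every $p\in[1,\infty)$,
\begin{align}
\Was_p(Y,W)&\asymp\Lambda_p+\|J\|_p+V,\label{eq:mainW}\\
\Prk(Y,W)&\asymp\Lambda_1+j+V.\label{eq:mainP}
\end{align}
The implied constants depend only on $d$. In~\eqref{eq:mainW}, both sides may be infinite.
\end{theorem}

\begin{proof}
If $\Pi=0$, all terms vanish. So assume $\Pi\ne0$, in which case $j$ and $\|J\|_p$ are positive.

\emph{Step 1: lower bounds.} Lemma~\ref{lem:cluster} gives $\Was_p\ge c\Lambda_p$, because $(e^{-p}/4)^{1/p}\ge1/(4e)$. By~\eqref{eq:jump}, $\Was_p\ge\|J\|_p/2$. Lemma~\ref{lem:cf} gives $\Was_p\ge c\Theta\ge cV$.

Since $N(x)\le d/x^2$ and $V\le d$, the right-hand side of~\eqref{eq:mainP} is at most $C$. We may therefore suppose that $\Prob(\|Y-W\|>s)\le s$ for some coupling and some $s<1/(4e)$. Lemma~\ref{lem:cluster} with $p=1$ then gives $s\ge c\Lambda_1$. By~\eqref{eq:jump}, $1-e^{-N(2s)}\le s$, so $N(2s)\le2s$ and $j\le2s$. Finally $\E[2\wedge\|Y-W\|]\le3s$, so $V\le Cs$ by Lemma~\ref{lem:cf}.

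\emph{Step 2: coupling the small jumps.} Let $r>0$ with $r\ge\Lambda_p$, and put
\[
\ell=p+\log_+(1/r),\qquad\lambda=\frac{\ell}{2r},\qquad v=\int_{|y|>r}|y|^2\,\Pi(dy).
\]
Write $Y=Y^{\le}+Y^{>}$, where $Y^>$ is the compensated sum of the jumps larger than $r$ in norm. The two parts are independent, and $Y^\le$ is centred with covariance $S$ satisfying $(1-v)I\preceq S\preceq I$. We claim that, if $r\le\sqrt p/2$ and $v\le1/2$, there is a coupling with
\begin{equation}\label{eq:small}
\Prob\big(\|Y^\le-S^{1/2}W\|>Cr(1+u/\ell)\big)\le e^{-u},\qquad u\ge0 .
\end{equation}
Indeed, in this case $\lambda^2\ge p$, so the integral in Lemma~\ref{lem:tail} is at most $C/\lambda$. The process $L=S^{-1/2}Y^\le$ is standardised, and $|S^{-1/2}y|\le\sqrt2|y|$. So $L$ satisfies the hypothesis of Lemma~\ref{lem:kmt} with $\tau=C_0/\lambda=2C_0r/\ell$, where $C_0\ge2\sqrt2$ is a large enough constant depending only on $d$. Since $\lambda\le\ell e^\ell$, we have $\log(e+1/\tau)\le C\ell$. As $\|Y^\le-S^{1/2}W\|\le\|L-W\|$, the claim follows.

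\emph{Step 3: the upper bound in~\eqref{eq:mainP}.} Take $p=1$ and $r=\Lambda_1+j+V$. Since $\Prk\le1$, we may assume $r\le1/4$. By right-continuity $N(r)\le r$. Hence $v$ and $\int_{|y|>r}|y|\,\Pi(dy)$ are both at most $N(r)+V\le2r\le1/2$.

With probability at least $1-r$ the process $Y^>$ has no jump, and then $\|Y^>\|\le2r$. So $\Prk(Y,Y^\le)\le2r$. Taking $u=\ell$ in~\eqref{eq:small} gives $\Prk(Y^\le,S^{1/2}W)\le Cr$, because $e^{-\ell}\le r$. Lemma~\ref{lem:gauss} gives $\Prk(S^{1/2}W,W)\le Cr$. The triangle inequality proves~\eqref{eq:mainP}.

\emph{Step 4: the large jumps in $L^p$.} From now on take $r=\Lambda_p+6\|J\|_p+V$, which we may assume finite. Then $\eta:=N(r)\le e^{-p}$, since otherwise $\Prob(J>r)\ge e^{-p}/2$ and $\|J\|_p\ge r/(2e)>r/6$. Put $I_p=\int_{|y|>r}|y|^p\,\Pi(dy)$. Restricting to the event that exactly one jump exceeds $r$ shows that $\E J^p\ge e^{-\eta}I_p$. Hence
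\[
I_p\le r^p,\qquad\int_{|y|>r}|y|\,\Pi(dy)\le r^{1-p}I_p\le r .
\]
The number $K$ of jumps of $Y^>$ is Poisson with mean $\eta$. If $\eta>0$, conditioning on $K$ shows that the $p$th moment of the sum of their norms is at most
\[
\frac{I_p}{\eta}\,\E K^p=I_p\,\E(1+K)^{p-1}\le I_p\,\E\,2^{(p-1)K}\le I_p\exp(\eta2^{p-1})\le er^p .
\]
Adding the compensator gives $\|Y^>\|_p\le4r$, which is trivially true when $\eta=0$.

Next we bound $v$. If $p<2$, then $v\le\int_{|y|>r}|y|\,\Pi(dy)+V\le2r$. If $p\ge2$, H\"older's inequality gives $v\le\eta^{1-2/p}I_p^{2/p}\le e^{2-p}r^2$, and so $v\le\sqrt{dv}\le\sqrt d\,e^{1-p/2}r$. In both cases
\begin{equation}\label{eq:v}
v\sqrt p\le C_1r,
\end{equation}
where $C_1\ge1$ depends only on $d$.

\emph{Step 5: the upper bound in~\eqref{eq:mainW}.} It remains to show that $\Was_p(Y^\le,W)\le Cr$.

Suppose first that $r\le\sqrt p/(2C_1)$. Then $v\le1/2$ by~\eqref{eq:v}, and Step~2 applies. From~\eqref{eq:small}, \eqref{eq:tailmoment} and $\ell\ge p$ we get $\|Y^\le-S^{1/2}W\|_p\le Cr$. Also $\|S^{1/2}W-W\|_p\le v\|W\|_p\le Cr$, again by~\eqref{eq:v}.

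Suppose instead that $r>\sqrt p/(2C_1)$. Then $\|W\|_p\le Cr$. Put $\theta=p/(4r)$, so that $\theta\le\lambda/2$ and $\theta^2\le Cp$. For every unit vector $w$, Taylor's formula and Lemma~\ref{lem:tail} give
\[
\log\E e^{\theta w^TY^\le(1)}\le\frac{\theta^2}2+\frac{\theta^3}6\int_{|y|\le r}|y|^3e^{\theta|y|}\,\Pi(dy)\le C(\theta^2+p)\le Cp .
\]
Doob's maximal inequality, applied to the $2d$ signed coordinates, yields $\Prob(\|Y^\le\|>s\sqrt d)\le2d\,e^{Cp-\theta s}$. By~\eqref{eq:tailmoment}, $\|Y^\le\|_p\le Cp/\theta\le Cr$. So in this case every coupling has error at most $Cr$.
\end{proof}

None of the three terms can be dropped. To see this, take $d=1$ and fix $p$.
\begin{itemize}
\item If $\Pi=h^{-2}\delta_h$ and $h\to0$, the first term dominates, and both distances have order $h\log(1/h)$.
\item If $\Pi=\delta_h$, $G=1-h^2$ and $h\to0$, the second term dominates, and the order is $h$. So a bound on the jump sizes does not determine the rate.
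\item If $\Pi=h^{-2}\delta_h$, $h\to\infty$ and $p<2$, then $V=1$ while the other terms tend to zero.
\end{itemize}
The theorem also covers any horizon $T$, since $Y(Tt)/\sqrt T$ is standardised and has L\'evy tail $TN(x\sqrt T)$.

\subsection{When the limit of $Y_\epsilon$ is Gaussian}

We return to the NVM residual, and define
\[
\Lin=\int_{(0,\epsilon]}\min\Big\{\frac z{\Mo},\Big(\frac z{\Mo}\Big)^2\Big\}\,Q_Z(dz)\le\chi_\epsilon .
\]
Because of this inequality, the next result contains~\cite[Theorem~1]{TKG}, and it improves the coupling rate $\chi_\epsilon^{1/6}$ found there. The equivalence of (i), (iii) and (iv) is a Lindeberg criterion, which can also be obtained from classical limit theory as in~\cite{AR,CR}.

\begin{theorem}\label{thm:iff}
Let $Y_\epsilon$ be as in Section~\ref{sec:nvm}. If $\epsilon|\beta|^2\le1$, then
\begin{equation}\label{eq:W2}
c\,\Lin\le\Was_2(Y_\epsilon,W)\le C\Lin^{1/4}.
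\end{equation}
As $\epsilon\to0$, the following are equivalent:
\begin{itemize}
\item[\rm(i)] $\Lin\to0$;
\item[\rm(ii)] $\Was_2(Y_\epsilon,W)\to0$;
\item[\rm(iii)] $Y_\epsilon$ converges weakly to $W$ in the uniform topology on $[0,1]$;
\item[\rm(iv)] $Y_\epsilon(1)$ converges in distribution to $\mathcal N(0,I)$.
\end{itemize}
\end{theorem}

\begin{proof}
The increasing function $f(s)=s\wedge s^2$ satisfies $f(s)f(t)\le f(st)\le f(s)(t+t^2)$ for $s,t\ge0$. For $Y_\epsilon$ we have $\Theta=\int_{(0,\epsilon]}\E f(|\zeta_z|^2)\,Q_Z(dz)$, so~\eqref{eq:zeta} gives $\Theta\asymp\Lin$. Lemma~\ref{lem:cf} now yields the lower bound in~\eqref{eq:W2}, and shows that (iv) implies (i).

For the upper bound, $N(x)\le\Theta/(x^2\wedge x^4)$ and $\log_+s\le\min(4s^{1/4},2s^{1/2})$ give $\Lambda_2\le C(\Theta^{1/4}+\Theta^{1/2})$. With $\delta=\Theta^{1/4}$,
\[
\E J^2\le\delta^2+\int_{|y|>\delta}|y|^2\,\Pi(dy)\le\delta^2+(1+\delta^{-2})\Theta=2\Theta^{1/2}+\Theta .
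\]
Since $V\le\Theta\le d$, Theorem~\ref{thm:main} gives $\Was_2\le C\Theta^{1/4}$. In particular (i) implies (ii). The implications from (ii) to (iii) and from (iii) to (iv) are immediate.
\end{proof}

The converse in~\cite[Theorem~2]{TKG} assumes $\liminf\chi_\epsilon>0$ together with a condition on $M^{(3)}_\epsilon$. The second assumption can be removed.

\begin{corollary}\label{cor:liminf}
If $\liminf_{\epsilon\to0}\chi_\epsilon>0$, then $Y_\epsilon(1)$ does not converge in distribution to $\mathcal N(0,I)$.
\end{corollary}

\begin{proof}
Suppose it does, so that $\Lin\to0$. Fix $\delta\in(0,1)$ and put $\epsilon'=\epsilon\wedge\delta\Mo$. Then $\Mo-M^{(1)}_{\epsilon'}\le\Mo\Lin/\delta$, which is at most $\Mo/2$ for small $\epsilon$. For such $\epsilon$ we get $\chi_{\epsilon'}\le\epsilon'/M^{(1)}_{\epsilon'}\le2\delta$. As $\delta$ is arbitrary, $\liminf\chi_\epsilon=0$.
\end{proof}

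\section{Exact convergence rates}

Under regular variation the supremum in~\eqref{eq:Lambda} can be evaluated, and the answer involves only the two moments in~\eqref{eq:chi}. In this section and the next, constants may depend on $d$, $Q_Z$ and $\beta$, but not on $\epsilon$ or $p$ unless $p$ is said to be fixed.

\begin{theorem}\label{thm:rv}
Let $Y_\epsilon$ be as in Section~\ref{sec:nvm}, and suppose that $Q_Z$ has a density $q$ that is regularly varying at zero with index $-1-\kappa$, where $0<\kappa\le1$. Put
\[
\Psi_p(\epsilon)=\sqrt{\frac{\epsilon}{\Mo}}\;
\frac{p+\log(1/\epsilon)}{\sqrt{\log\big(e+(p\epsilon^2+\epsilon\Mo)/\Mt\big)}} .
\]
There is an $\epsilon_0>0$ such that, for all $\epsilon\le\epsilon_0$ and $p\in[1,\infty)$,
\[
\Was_p(Y_\epsilon,W)\asymp\Psi_p(\epsilon),\qquad\Prk(Y_\epsilon,W)\asymp\Psi_1(\epsilon).
\]
\end{theorem}

\begin{proof}
Write
\[
\rho=\frac\epsilon{\Mo},\qquad n=\frac{\Mt}{\epsilon^2}\le\frac1\rho,\qquad
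\ell=p+\log\frac1\epsilon,\qquad D=\log\Big(e+\frac{p+1/\rho}{n}\Big),
\]
so that $\Psi_p=\ell\sqrt{\rho/D}$. By Karamata's theorem~\cite[Section~1.5]{BGT}, $n\asymp\epsilon q(\epsilon)\asymp Q_Z((\epsilon/2,\epsilon])$, and both $n$ and $1/\rho$ are regularly varying with index $-\kappa$. Hence $\log n\sim\log(1/\rho)\sim\kappa\log(1/\epsilon)$. For $n\ge1$ we have $D\le\log(e+p)+\log(1+1/(n\rho))$. It follows that
\begin{equation}\label{eq:Dl}
D/\ell\to0\quad\text{as }\epsilon\to0,\ \text{uniformly in }p\ge1 .
\end{equation}

Put $x=g\sqrt\rho$ in~\eqref{eq:Nbounds}. On the left, keep only $z>\epsilon/2$. On the right, use $e^{-s/8}\le Cs^{-2}e^{-s/16}$ with $s=\epsilon g^2/z\ge g^2$. This gives
\begin{equation}\label{eq:Ng}
c\,n\,e^{-4g^2}\le N_\epsilon(g\sqrt\rho)\le C\,n\,g^{-4}e^{-g^2/16},\qquad g>0 .
\end{equation}

First take $g=\sqrt D$. By~\eqref{eq:Dl} and~\eqref{eq:Ng}, for small $\epsilon$ we have $p+\log N_\epsilon(x)\ge p+\log n-4D-C\ge c\ell$, while $D_p(x)\le5D+C\le CD$. Thus $\Lambda_p\ge c\Psi_p$.

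For the reverse inequality, note that $(p+1/\rho)/n\ge1$, so $(p+1/\rho)/n\ge e^D/4$. Also $p+x^{-2}\ge(1\wedge g^{-2})(p+1/\rho)$. By~\eqref{eq:Ng}, for every $g>0$,
\[
D_p(x)\ge D+\frac{g^2}{16}-4\log_+\frac1g-C,\qquad
p+\log N_\epsilon(x)\le C\ell+4\log_+\frac1g .
\]
Suppose $g\ge e^{-D/8}$. The first bound and $D_p\ge1$ give $D_p(x)\ge c(D+g^2)\ge cg\sqrt D$, and the second gives $p+\log N_\epsilon(x)\le C\ell$. So the ratio in~\eqref{eq:Lambda} is at most $C\Psi_p$. If $g<e^{-D/8}$, the ratio is at most
\[
g\sqrt\rho\,\big(C\ell+4\log(1/g)\big)\le C\ell\sqrt{\rho g}\le C\ell\sqrt\rho\,e^{-D/16}\le C\Psi_p .
\]
Hence $\Lambda_p\asymp\Psi_p$.

Finally we check that the other terms in Theorem~\ref{thm:main} are no larger. For $g\ge1$, \eqref{eq:Ng} gives $\Prob(J^2>\rho g^2)\le Cne^{-g^2/16}$. Applying~\eqref{eq:tailmoment} to $J^2$ yields $\|J\|_p\le C\sqrt{\rho\ell}$. With $g=8\sqrt{\log(1/\epsilon)}$ we have $N_\epsilon(g\sqrt\rho)\le Cn\epsilon^4\le\sqrt\rho$ for small $\epsilon$, so $j\le8\sqrt{\rho\log(1/\epsilon)}$. Also $V\le\Theta\le C\chi_\epsilon\le C\rho$. All three are at most $C\Psi_p$, because $D\le\ell$ for small $\epsilon$.
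\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Normal tempered stable (NTS) process}

Here $q(z)=az^{-1-\kappa}e^{-bz}$ with $a>0$, $b\ge0$ and $0<\kappa<1$. Then $\Mo\asymp\epsilon^{1-\kappa}$ and $\Mt\asymp\epsilon^{2-\kappa}$. For small $\epsilon$ and all $p\ge1$, Theorem~\ref{thm:rv} gives
\begin{equation}\label{eq:nts}
\Was_p(Y_\epsilon,W)\asymp\frac{\epsilon^{\kappa/2}\,(p+\log(1/\epsilon))}{\sqrt{\log(e+p\epsilon^\kappa)}},
\qquad\Prk(Y_\epsilon,W)\asymp\epsilon^{\kappa/2}\log(1/\epsilon).
\end{equation}
For $d=1$ and $p=2$, the upper bounds in~\cite[Lemma~3]{TKG} and~\cite[Corollary~3.3]{FGI} have orders $\epsilon^{\kappa/6}$ and $\epsilon^{\kappa/4}\log^{1/4}(1/\epsilon)$. For fixed $p$, the upper bounds in~\eqref{eq:nts} could also be obtained from Zaitsev's inequality directly. The lower bounds show that no coupling removes the logarithm, although it is absent from the marginal bound in~\cite[Lemma~1]{TKG}.

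\subsection{Generalised hyperbolic (GH) process}

For $\delta>0$, the generalised inverse Gaussian subordinator with parameters $(\lambda,\delta,\gamma)$ has L\'evy density~\cite[Section~6.3]{TKG}
\[
q(z)=\frac{e^{-\gamma^2z/2}}{z}\Big[\max(0,\lambda)+\frac2{\pi^2}\int_0^\infty\frac{e^{-zy^2/(2\delta^2)}}{y|H_{|\lambda|}(y)|^2}\,dy\Big],
\]
where $H_\nu$ is the Hankel function. The function $1/(y|H_\nu(y)|^2)$ is integrable near zero and tends to $\pi/2$ at infinity. Hence $q(z)\sim\delta(2\pi)^{-1/2}z^{-3/2}$ as $z\to0$, and~\eqref{eq:nts} holds with $\kappa=1/2$, whatever the value of $\lambda$. For fixed $p$, the order is $\epsilon^{1/4}\log(1/\epsilon)$. The boundary case $\delta=0$ is the normal-Gamma process, whose residual has no Gaussian limit~\cite{TKG}.

\subsection{A subordinator of index one}

The denominator of $\Psi_p$ can affect the rate even for fixed $p$. Let $q(z)=z^{-2}\log^{-2}(1/z)$ on $(0,1/2)$, and zero elsewhere. Then $\Mo=1/\log(1/\epsilon)$ and $\Mt\sim\epsilon/\log^2(1/\epsilon)$. For fixed $p$, both distances have order
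\[
\frac{\sqrt\epsilon\,\log^{3/2}(1/\epsilon)}{\sqrt{\log\log(1/\epsilon)}} .
\]

\subsection{Convergence without the moment condition}

For $k\ge2$, put $w_k=e^{-k^2}$, $a_k=w_k/k$ and $b_k=k^2w_k$, so that $b_{k+1}<a_k<b_k$. Define an infinite activity subordinator by
\[
z\,Q_Z(dz)=\sum_{k\ge2}\Big(w_k\,\delta_{a_k}+\frac{w_k}k\,\delta_{b_k}\Big)(dz).
\]
For $a_k\le\epsilon<a_{k-1}$ we have $w_k\le\Mo=w_k(1+O(1/k))$. The atoms in $(0,a_k]$ contribute at most $a_k/\Mo\le1/k$ to $\Lin$, and the atom at $b_k$ contributes at most $1/k$. So $\Lin\to0$, and $Y_\epsilon$ converges to $W$ by Theorem~\ref{thm:iff}.

However, at $\epsilon=b_k$ we have $\Mt\ge kw_k^2$, so $\limsup\chi_\epsilon=\infty$. Thus~\eqref{eq:chi} is not necessary, and the lower limit in Corollary~\ref{cor:liminf} cannot be replaced by an upper limit.

\section{Linear SDEs}\label{sec:sde}

Both sides of Theorem~\ref{thm:main} pass to equations with additive noise, because the noise can be recovered from the solution. Linearity of the drift is not needed for this step.

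\begin{theorem}\label{thm:sde}
Let $\boldsymbol b:\R^{d'}\to\R^{d'}$ be Lipschitz with constant $K$, and let $\boldsymbol h$ be a $d'\times d$ matrix of rank $d$. For a c\`adl\`ag path $y$, let $\mathcal Sy$ be the solution of
\[
\boldsymbol x(t)=\boldsymbol x_0+\int_0^t\boldsymbol b(\boldsymbol x(u))\,du+\boldsymbol h\,y(t),\qquad0\le t\le1 .
\]
Then, for every standardised L\'evy process $Y$ and every $p\in[1,\infty)$,
\[
\Was_p(\mathcal SY,\mathcal SW)\asymp\Lambda_p+\|J\|_p+V,\qquad
\Prk(\mathcal SY,\mathcal SW)\asymp\Lambda_1+j+V .
\]
The constants depend only on $d$, $K$, and positive upper and lower bounds on the singular values of $\boldsymbol h$.
\end{theorem}

\begin{proof}
Let the singular values lie in $[s_-,s_+]$. By Gronwall's inequality, $\mathcal S$ is Lipschitz for the uniform norm, with constant $e^Ks_+$. It has the left inverse
\[
\boldsymbol x\mapsto(\boldsymbol h^T\boldsymbol h)^{-1}\boldsymbol h^T\Big(\boldsymbol x(\cdot)-\boldsymbol x_0-\int_0^{\cdot}\boldsymbol b(\boldsymbol x(u))\,du\Big),
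\]
which is Lipschitz with constant $(1+K)/s_-$. Applying a map with Lipschitz constant $K'$ to both members of a coupling increases $\Was_p$ by a factor of at most $K'$, and $\Prk$ by a factor of at most $\max(1,K')$. The result follows from Theorem~\ref{thm:main}.
\end{proof}

Now consider the residual of the linear state space model,
\[
\boldsymbol R_\epsilon(t)=\int_0^te^{\boldsymbol A(t-u)}\boldsymbol h\,dX_\epsilon(u),
\]
with $\boldsymbol h$ of rank $d$. Let $\boldsymbol G_\epsilon$ be the Gaussian process with the same mean and covariance. After centring and division by $(\Mo)^{1/2}$, these two processes have the laws of $\mathcal SY_\epsilon$ and $\mathcal SW$, for $\boldsymbol x_0=0$, drift $\boldsymbol A\boldsymbol x$ and noise matrix $\boldsymbol h(\Sigma_\epsilon/\Mo)^{1/2}$. When $\epsilon|\beta|^2\le1$, the singular values of this matrix are bounded above and below uniformly in $\epsilon$. Hence
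\[
\Was_p(\boldsymbol R_\epsilon,\boldsymbol G_\epsilon)\asymp(\Mo)^{1/2}\,\Was_p(Y_\epsilon,W),
\]
with constants depending on $d$, $\boldsymbol A$, $\boldsymbol h$ and $\Sigma$. For NTS noise, and for GH noise with $\delta>0$, this unnormalised error has exact order $\sqrt\epsilon\log(1/\epsilon)$ for each fixed $p$.

\section{Conclusions}

The uniform distance between a standardised L\'evy process and Brownian motion is determined, up to constants depending on the dimension, by three effects: the largest jump, clusters of smaller jumps, and the variance carried by rare large jumps. For non-degenerate NVM processes this turns the limit theorem of~\cite{TKG} into a two-sided estimate at every truncation level and in every dimension.

Three limitations remain. We have not optimised the dependence on $d$. The coupling behind the upper bound is an existence result and, unlike the one in~\cite{FGI}, it does not come with a practical algorithm. Finally, the lower bounds concern the residual itself. Once the retained large jumps are added back to both processes the upper bounds still apply, but we do not claim that they remain sharp.

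\appendix
\bigskip
\centerline{\Large\bf Appendix}

\section{Zaitsev's inequality in continuous time}

The class $\mathcal A_d(\sigma)$ consists of the laws of random vectors $\xi$ for which $\varphi(z)=\log\E e^{z^T\xi}$ is defined and analytic on $\{z\in\mathbb C^d:|z|\sigma<1\}$, and satisfies there
\[
|\partial_u\partial_v^2\varphi(z)|\le\sigma|u|\,v^T\operatorname{Cov}(\xi)\,v,\qquad u,v\in\R^d .
\]
We use the following theorem of Zaitsev~\cite{Z98}, as stated in~\cite[Theorem~2]{Z02}. \emph{Let $\sigma\ge1$, and let $\xi_1,\dots,\xi_n$ be independent centred vectors with identity covariance and laws in $\mathcal A_d(\sigma)$. They can be coupled with independent $\mathcal N(0,I)$ vectors $\xi'_1,\dots,\xi'_n$ so that}
\[
\E\exp\Big(\frac c\sigma\max_{k\le n}\Big|\sum_{i\le k}(\xi_i-\xi_i')\Big|\Big)\le\exp\big(C\max\{1,\log(n/\sigma^2)\}\big),
\]
\emph{where $c$ and $C$ depend only on $d$.}

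\begin{proof}[Proof of Lemma~\ref{lem:kmt}]
We pass from grids to continuous time in the manner of~\cite{Dereich}. Let $n\ge\tau^{-2}$ be a power of two, and put $\xi_k=\sqrt n\,[L(k/n)-L((k-1)/n)]$. For $|z|\sqrt n\,\tau<1$, the cumulant function of $\xi_k$ is analytic and
\[
|\partial_u\partial_v^2\varphi(z)|=\sqrt n\,\Big|\int(u^Ty)(v^Ty)^2e^{\sqrt n\,z^Ty}\,\Pi_L(dy)\Big|\le\sqrt n\,\tau\,|u||v|^2 .
\]
So the theorem applies with $\sigma=\sqrt n\,\tau$. Filling in the paths by their conditional laws gives a coupling of $L$ and $W$ with
\begin{equation}\label{eq:grid}
\E\exp\Big(\frac c\tau\max_{k\le n}|L(k/n)-W(k/n)|\Big)\le(e+1/\tau)^C .
\end{equation}
These couplings have fixed marginals. They are therefore tight on the product of two Skorokhod spaces, and a subsequence converges weakly to a coupling of $L$ and $W$.

Fix a dyadic grid. The grids are nested, so~\eqref{eq:grid} holds for the maximum over this grid under all later couplings. That maximum is almost surely continuous under the limit law, since $L$ has no fixed discontinuities. By the continuous mapping theorem and Fatou's lemma, the bound also holds in the limit. Refining the grid, and using monotone convergence and right-continuity, gives $\E\exp(c\|L-W\|/\tau)\le(e+1/\tau)^C$. Markov's inequality completes the proof.
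\end{proof}

\section{Changing the covariance of Brownian motion}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
After a rotation, $S^{1/2}$ is diagonal with entries in $[1-v,1]$, and the coordinates can be coupled independently. So it suffices to show that $\Prk((1-w)B,B)\le Cw$ for a real Brownian motion $B$ and $0\le w\le1/2$.

We use the L\'evy--Ciesielski expansion $B=\sum_{m\ge0}\sum_k\xi_{m,k}\,e_{m,k}$, which converges uniformly almost surely. The $\xi_{m,k}$ are independent standard normal variables, level $m$ has at most $2^m$ terms, and $\sum_k|e_{m,k}(t)|\le2^{-m/2}$ for all $t$.

Let $F_m(x)=x-w\max\{-m,\min(x,m)\}$, an increasing bijection with $|F_m(x)-x|\le wm$. Let $\xi$ have the standard normal density $\phi$, and let $f$ and $g$ be the densities of $F_m(\xi)$ and $(1-w)\xi$. They agree for $|y|<(1-w)m$. For $|y|>(1-w)m$,
\[
f(y)=\phi(|y|+wm)\ge\phi\big(y/(1-w)\big)=(1-w)g(y).
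\]
Their total variation distance is therefore $\int(g-f)_+\le w\,\Prob(|\xi|>m)\le we^{-m^2/2}$.

Consequently, independently for each $(m,k)$, we can couple $\xi_{m,k}$ with a standard normal $\xi'_{m,k}$ so that $(1-w)\xi'_{m,k}=F_m(\xi_{m,k})$ outside an event of probability at most $we^{-m^2/2}$. Let $B'$ be the Brownian motion with coefficients $\xi'_{m,k}$. Outside an event of probability at most $w\sum_m2^me^{-m^2/2}\le Cw$, all these identities hold, and then
\[
\|(1-w)B'-B\|\le w\sum_{m\ge0}m2^{-m/2}\le Cw.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{AR} S.~Asmussen and J.~Rosi\'nski. Approximations of small jumps of L\'evy processes with a view towards simulation. \emph{J. Appl. Probab.}, 38(2):482--493, 2001.

\bibitem{Bartfai} P.~B\'artfai. Die Bestimmung der zu einem wiederkehrenden Prozess geh\"orenden Verteilungsfunktion aus den mit Fehlern behafteten Daten einer einzigen Realisation. \emph{Studia Sci. Math. Hungar.}, 1:161--168, 1966.

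\bibitem{BGT} N.H. Bingham, C.M. Goldie, and J.L. Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.

\bibitem{CR} S.~Cohen and J.~Rosi\'nski. Gaussian approximation of multivariate L\'evy processes with applications to simulation of tempered stable processes. \emph{Bernoulli}, 13(1):195--210, 2007.

\bibitem{CT} R.~Cont and P.~Tankov. \emph{Financial Modelling with Jump Processes}. CRC Press, 2004.

\bibitem{Dereich} S.~Dereich. Multilevel Monte Carlo algorithms for L\'evy-driven SDEs with Gaussian correction. \emph{Ann. Appl. Probab.}, 21(1):283--311, 2011.

\bibitem{ER} P.~Erd\H{o}s and A.~R\'enyi. On a new law of large numbers. \emph{J. Analyse Math.}, 23:103--111, 1970.

\bibitem{FSWW} X.~Fang, Z.-Y. Su, J.~Wang, and X.~Wang. Sharp fourth-moment Wasserstein CLT bounds. arXiv:2610.35354, 2026.

\bibitem{FGI} V.~Fomichov, J.~Gonz\'alez C\'azares, and J.~Ivanovs. Implementable coupling of L\'evy process and Brownian motion. \emph{Stochastic Process. Appl.}, 142:407--431, 2021.

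\bibitem{Fournier} N.~Fournier. Simulation and approximation of L\'evy-driven stochastic differential equations. \emph{ESAIM Probab. Stat.}, 15:233--248, 2011.

\bibitem{GRK} S.J. Godsill, M.~Riabiz, and I.~Kontoyiannis. The L\'evy state space model. arXiv:1912.12524, 2019.

\bibitem{GKM} J.~Gonz\'alez C\'azares, D.~Kramer-Bang, and A.~Mijatovi\'c. Asymptotically optimal Wasserstein couplings for the small-time stable domain of attraction. arXiv:2411.03609, 2024.

\bibitem{KMT} J.~Koml\'os, P.~Major, and G.~Tusn\'ady. An approximation of partial sums of independent RV's and the sample DF, I and II. \emph{Z. Wahrsch. Verw. Gebiete}, 32:111--131, 1975, and 34:33--58, 1976.

\bibitem{Latala} R.~Lata{\l}a. Estimation of moments of sums of independent real random variables. \emph{Ann. Probab.}, 25(3):1502--1513, 1997.

\bibitem{MR} E.~Mariucci and M.~Rei\ss. Wasserstein and total variation distance between marginals of L\'evy processes. \emph{Electron. J. Stat.}, 12:2482--2514, 2018.

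\bibitem{Rosinski} J.~Rosi\'nski. Series representations of L\'evy processes from the perspective of point processes. In \emph{L\'evy Processes: Theory and Applications}, pages 401--415. Birkh\"auser, 2001.

\bibitem{Sak84} A.I. Sakhanenko. Rate of convergence in the invariance principle for variables with exponential moments that are not identically distributed. \emph{Trudy Inst. Mat. SO AN SSSR}, 3:4--49, 1984.

\bibitem{Sak06} A.I. Sakhanenko. Estimates in the invariance principle in terms of truncated power moments. \emph{Siberian Math. J.}, 47(6), 2006.

\bibitem{Sak11} A.I. Sakhanenko. A general estimate in the invariance principle. \emph{Siberian Math. J.}, 52(4), 2011.

\bibitem{Strassen} V.~Strassen. The existence of probability measures with given marginals. \emph{Ann. Math. Statist.}, 36:423--439, 1965.

\bibitem{TKG} M.~Tapia Costa, I.~Kontoyiannis, and S.~Godsill. Generalised shot noise representations of stochastic systems driven by non-Gaussian L\'evy processes. arXiv:2305.05931, 2023.

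\bibitem{WLR} I.~Waudby-Smith, M.~Larsson, and A.~Ramdas. Nonasymptotic and distribution-uniform Koml\'os--Major--Tusn\'ady approximation. arXiv:2502.06188, 2025.

\bibitem{Z98} A.Yu. Zaitsev. Multidimensional version of the results of Koml\'os, Major and Tusn\'ady for vectors with finite exponential moments. \emph{ESAIM Probab. Stat.}, 2:41--108, 1998.

\bibitem{Z02} A.Yu. Zaitsev. Estimates for the strong approximation in multidimensional central limit theorem. In \emph{Proceedings of the International Congress of Mathematicians, Beijing 2002}, volume~III. arXiv:math/0304373.

\end{thebibliography}

\end{document}
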